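# Optimizing a stationary policy for concurrent MDPs is ∃ℝ-complete with two states

Claude

*Autonomous unpublished manuscript*

**Abstract**
A concurrent Markov decision process (MDP) consists of $K$ scenarios on $N$ common states and $M$ common actions. Buchholz and Scheftelowitsch showed that maximizing a weighted sum of discounted rewards over stationary randomized policies is NP-hard, using an unbounded number of states. We show that with only two states the threshold problem is complete for the existential theory of the reals. This holds for every fixed rational discount factor, deterministic transitions, equal weights and scenario-dependent rewards in $\{0,1\}$. For fixed $N$, the problem is polynomially solvable if $M$ or $K$ is also fixed, and it has a polynomial-time approximation scheme if the discount factor is fixed. If the discount factor is part of the input and P ≠ NP, the approximation threshold for two states is exactly $1/2$, and for three states no ratio $K^{-1+\varepsilon}$ is achievable.

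**Keywords** Markov decision processes · Existential theory of the reals · Sums of ratios · Approximation algorithms

## 1 Introduction

In a Markov decision process (MDP), a controller steers a Markov chain by choosing actions and collects rewards along the way. If the model is known, a policy with maximal expected discounted reward can be found by linear programming (Puterman 2005). Often, however, several models are plausible, and one policy has to serve for all of them.

Buchholz and Scheftelowitsch (2019) formalized this situation as a *concurrent MDP*. Finitely many scenarios share their states and actions, and a stationary policy is rated by the weighted sum of its rewards in the scenarios. Their Theorem 1 states that the associated decision problem is NP-complete, where membership in NP rests on the convention that real numbers occupy polynomially many bits.

Their reduction needs a state for each variable and each clause of a formula, and its difficulty lies in the choice among exponentially many pure policies. With few states, all pure policies can be enumerated, so one might expect such models to be easy even when there are many scenarios. We show that they are not. The choice of one probability distribution in one state is as hard as deciding whether a system of polynomial equations has a real solution.

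### 1.1 Related work

**Multi-scenario problems** The closest result is the theorem of Buchholz and Scheftelowitsch (2019), whose hard instances have two scenarios and three actions. Related hardness results are due to Raskin and Sankur (2014) for reachability, Steimle et al. (2021) for weighted sums over a finite horizon, and Li (2025) for the worse of two transition kernels.

**Robust MDPs** Bovy et al. (2026) prove ∃ℝ-completeness for the *worst-case* reward over finitely many scenarios, with a finite horizon and time-dependent Markovian policies. Suilen and Pérez (2026) prove ∃∀ℝ-completeness for stationary policies against a non-rectangular polytope of kernels. A worst-case objective imposes one inequality per scenario, whereas a weighted sum imposes a single inequality. This difference matters: over a finite horizon, a weighted sum is maximized among time-dependent Markovian policies by a pure one (Steimle et al. 2021).

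**Partially observable MDPs** Optimizing a memoryless randomized controller is NP-hard (Vlassis et al. 2012), and reachability in the closely related parametric Markov chains is ∃ℝ-complete (Junges et al. 2021). The latter reduction evaluates polynomials by multiplying parameters along paths. Our two-state models have no such paths.

**Sums of ratios** Optimizing a sum of linear ratios is NP-hard (Matsui 1996; see also Freund and Jarre 2001). Désir et al. (2022) derive strong inapproximability from independent sets for a discrete problem of this kind, assortment optimization under mixtures of logit models. Theorem 6 adapts their idea.

**Existential theory of the reals** The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE (see Schaefer and Štefankovič 2017). We reduce from a problem of Abrahamsen et al. (2022). It is known that addition together with one curved equation, such as squaring, suffices for hardness (see Miltzow and Schmiermann 2024). Our task is to express such an equation by two-state scenarios.

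### 1.2 Contribution of the paper

Theorem 1 raises the lower bound of Buchholz and Scheftelowitsch from NP to ∃ℝ, which matches the upper bound for real-valued policies. It also lowers the number of states from unbounded to two, which is optimal. The main new ingredient is a signed sum of ten reciprocals of affine functions that is non-negative on a quadrant and vanishes there exactly on a parabola.

In our hard instances both $M$ and $K$ grow. This is unavoidable: for fixed $N$ the problem can be solved in time $|I|^{O(\min(M,K))}$, where $|I|$ is the input length. The order of this exponent is optimal under the exponential time hypothesis.

We also classify the approximability for each fixed number of states. In the following summary, the last column assumes P ≠ NP.

| States | Decision problem | Approximation, fixed discount | Approximation, discount in the input |
|---|---|---|---|
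| $N=2$ | ∃ℝ-complete | ratio $1-\varepsilon$ | $1/2-\varepsilon$, but not $1/2+\varepsilon$ |
| fixed $N\ge3$ | ∃ℝ-complete | ratio $1-\varepsilon$ | $1/K$, but not $K^{-1+\varepsilon}$ |

### 1.3 Structure of the work

Section 2 defines the problem. Section 3 describes the functions that two states can express and states the lower bounds for exact solutions. Section 4 gives algorithms and the limits of approximation. An example follows in Sect. 5 and conclusions in Sect. 6. The appendices contain the longer proofs for Sect. 3.

### 1.4 Notation

Vectors and matrices are bold, and inequalities between them hold entrywise. For a set $B$ of indices, $\boldsymbol x(B)=\sum_{a\in B}\boldsymbol x(a)$. For a discount factor $\gamma\in(0,1)$ we put

$$\beta=\frac{\gamma}{1-\gamma},\qquad \varphi(z)=\frac1{1+z},\qquad \Delta_\beta=\Big\{\boldsymbol x\in\mathbb R^M_{\ge0}:\ \sum_a\boldsymbol x(a)=\beta\Big\}.$$

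All input numbers are rational and written in binary.

## 2 Basic problem

A concurrent MDP has states $\{1,\dots,N\}$, a set $\mathcal A$ of $M$ actions, an initial distribution $\boldsymbol\alpha$ and a discount factor $\gamma\in(0,1)$. Scenario $k\in\{1,\dots,K\}$ has stochastic matrices $\boldsymbol P_k^a$ for $a\in\mathcal A$, a reward vector $\boldsymbol r_k\ge\boldsymbol 0$ and a weight $\boldsymbol w(k)\ge0$. The weights sum to one.

A policy $\boldsymbol\Pi$ assigns to each state $i$ a distribution $\boldsymbol\pi_i$ on $\mathcal A$. Thus all policies in this paper are stationary. A policy is *pure* if each $\boldsymbol\pi_i$ is concentrated on one action. With $\boldsymbol P_k^{\boldsymbol\Pi}(i,j)=\sum_a\boldsymbol\pi_i(a)\boldsymbol P^a_k(i,j)$, the gains are

$$G_k^{\boldsymbol\Pi}=\boldsymbol\alpha\,(\boldsymbol I-\gamma\boldsymbol P_k^{\boldsymbol\Pi})^{-1}\boldsymbol r_k,\qquad G^{\boldsymbol\Pi}=\sum_{k=1}^K\boldsymbol w(k)G_k^{\boldsymbol\Pi},\qquad G^*=\max_{\boldsymbol\Pi}G^{\boldsymbol\Pi}.$$

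An algorithm has *ratio* $\rho$ if it always returns a rational policy with $G^{\boldsymbol\Pi}\ge\rho G^*$. Transitions are *deterministic* if all entries of all $\boldsymbol P_k^a$ are 0 or 1.

A *stopping model* is a concurrent MDP with $N=2$ that starts in state 1, in which state 2 is absorbing in every scenario and under every action, and in which each $\boldsymbol r_k$ is $(1,0)^T$ or $(0,1)^T$. Only $\boldsymbol\pi_1$ affects its gain.

## 3 Mathematical structure of the optimization problem

Consider a stopping model. Put $\boldsymbol x=\beta\boldsymbol\pi_1\in\Delta_\beta$ and $\ell_k(\boldsymbol x)=\sum_a\boldsymbol P_k^a(1,2)\boldsymbol x(a)$. If state 1 is left with probability $p$ per step, the discounted time spent in it is $1/(1-\gamma+\gamma p)$. Hence

$$(1-\gamma)G_k^{\boldsymbol\Pi}=\begin{cases}\varphi(\ell_k(\boldsymbol x))&\text{if }\boldsymbol r_k=(1,0)^T,\\ 1-\varphi(\ell_k(\boldsymbol x))&\text{if }\boldsymbol r_k=(0,1)^T.\end{cases}\tag{1}$$

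We call an expression

$$\Phi(\boldsymbol x)=c_0+\sum_{k=1}^Kc_k\,\varphi(\ell_k(\boldsymbol x))\tag{2}$$

a *reciprocal sum* if $K\ge1$, the $c_k$ are rational, $c_1,\dots,c_K\neq0$, and the $\ell_k$ are linear forms with non-negative rational coefficients. The forms need not be distinct.

**Lemma 1** *Let (2) be a reciprocal sum in $M$ variables whose forms have coefficients in $[0,1]$, and let $C=\sum_{k\ge1}|c_k|$. Given $\gamma$, one can construct in polynomial time a number $g$ and a stopping model with $M$ actions, $K$ scenarios and weights $|c_k|/C$ such that*

$$G^{\boldsymbol\Pi}=g-\frac{\Phi(\beta\boldsymbol\pi_1)}{(1-\gamma)C}\qquad\text{for all }\boldsymbol\Pi.$$

*If the forms have coefficients in $\{0,1\}$, the transitions are deterministic.*

*Proof* Let $\boldsymbol P_k^a(1,2)$ be the coefficient of $\boldsymbol x(a)$ in $\ell_k$. Take $\boldsymbol r_k=(0,1)^T$ if $c_k>0$ and $\boldsymbol r_k=(1,0)^T$ otherwise. Let $C_+$ be the sum of the positive numbers among $c_1,\dots,c_K$. By (1), $(1-\gamma)CG^{\boldsymbol\Pi}=C_++c_0-\Phi(\beta\boldsymbol\pi_1)$. Set $g=(C_++c_0)/((1-\gamma)C)$. □

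If $\Phi\ge0$ on $\Delta_\beta$, the gain $g$ is therefore attainable exactly when $\Phi$ has a zero in $\Delta_\beta$. Adding non-negative reciprocal sums intersects their zero sets. Linear equations are easy to express in this way. By strict convexity of $\varphi$, for $a,b\ge0$,

$$E(a,b):=\varphi(2a)+\varphi(2b)-2\varphi(a+b)\ge0,\quad\text{with equality if and only if }a=b.\tag{3}$$

Each term of (2) is constant along parallel hyperplanes, so it is less clear that a non-negative reciprocal sum can have a curved zero set. Let $(\lambda_5,\dots,\lambda_9)=(1,-4,6,-4,1)$ and

$$F(u,v):=\sum_{5\le s<t\le9}\lambda_s\lambda_t\,(t-s)^4\,\varphi\big((s+t)u+st\,v\big).\tag{4}$$

**Lemma 2** *For all $u,v\ge0$ we have $F(u,v)\ge0$, with equality if and only if $v=u^2$.*

Appendix A proves this by writing $F$ as $(v-u^2)^2$ times the integral of a positive function.

### 3.1 Computational complexity

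**Definition 1** (Decision problem) The input is a concurrent MDP and a rational number $g$. The question is whether $G^*\ge g$.

We place no bound on the precision of a policy. The problem belongs to ∃ℝ, because it asks for real distributions $\boldsymbol\pi_i$ and vectors $\boldsymbol g_k$ with $(\boldsymbol I-\gamma\boldsymbol P_k^{\boldsymbol\Pi})\boldsymbol g_k=\boldsymbol r_k$ and $\sum_k\boldsymbol w(k)\boldsymbol\alpha\boldsymbol g_k\ge g$. For $N=1$ all policies have the same gain. The next case is already as hard as the general one.

**Theorem 1** *For every fixed rational $\gamma\in(0,1)$, the decision problem is ∃ℝ-complete for two states, even for stopping models with deterministic transitions and equal weights. With three states, it is ∃ℝ-complete for deterministic transitions, equal weights and a reward vector common to all scenarios.*

The proof is given in Appendix B. Consequently, the two-state problem is not in NP unless NP = ∃ℝ. For $\gamma=1/2$, the theorem and (1) also show that the threshold problem for sums of terms $\pm1/(1+\boldsymbol x(B_k))$ over the standard simplex is ∃ℝ-complete. This strengthens the NP-hardness of the general sum-of-linear-ratios problem.

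The second lower bound concerns few actions or few scenarios. The exponential time hypothesis (ETH) asserts that, for some $\eta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\eta n})$.

**Theorem 2** *Assume ETH and fix a rational $\gamma\in(0,1)$. There is $c>0$ such that, for every sufficiently large $m$, the decision problem can be solved in time $O(|I|^{cm})$ neither for stopping models with $M\le m$ nor for stopping models with $K\le m$.*

The proof is given in Appendix C. It also shows that the two-state problem remains NP-hard when policies are restricted to rational numbers of polynomial length.

## 4 Computation of optimal policies and rewards

### 4.1 Exact solution for few actions or few scenarios

The exponent in Theorem 2 is attained up to a constant factor.

**Theorem 3** *For fixed $N$, the decision problem can be solved in time $|I|^{O(\min(M,K))}$, with $\gamma$ as part of the input.*

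*Proof* The gain depends on $\boldsymbol\pi_i$ only through the point $(\boldsymbol P_k^{\boldsymbol\Pi}(i,j))_{k,j}\in\mathbb R^{NK}$, which is a convex combination of $M$ given points. By Carathéodory's theorem, some optimal policy uses at most $m=\min(M,NK+1)$ actions in each state. Enumerate the at most $M^{Nm}$ choices of these actions.

The determinants $\det(\boldsymbol I-\gamma\boldsymbol P_k^{\boldsymbol\Pi})$ are positive. For each choice, multiplication by their product turns $G^{\boldsymbol\Pi}\ge g$ into a polynomial inequality of degree at most $NK$ in $Nm$ variables. It can be expanded in time $|I|^{O(Nm)}$. The remaining constraints are linear.

A system of $s$ polynomial constraints of degree at most $d$ in $\nu$ variables, with coefficients of length $b$, can be decided in time $b^{O(1)}(sd)^{O(\nu)}$ (Renegar 1992). The total time is $|I|^{O(Nm)}$. □

This determines which of the parameters $N,M,K$ have to be bounded. Bounding $N$ and one other parameter gives polynomial time. Bounding only $N$ leaves the problem hard by Theorem 1, and bounding $M$ and $K$ leaves it hard by Buchholz and Scheftelowitsch (2019).

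### 4.2 Approximation for a fixed discount factor

We sparsify an optimal policy by sampling, as Lipton et al. (2003) do for mixed strategies. An inequality for the resolvent makes the error relative rather than additive.

**Theorem 4** *For every concurrent MDP and every integer $T\ge1$, some policy whose probabilities are multiples of $1/T$ has gain at least*

$$\Big(1-\frac{N^2}{(1-\gamma)^2T}\Big)G^*.$$

*Hence, for fixed $N$, $\gamma$ and $\varepsilon>0$, ratio $1-\varepsilon$ is achievable in polynomial time.*

*Proof* Let $\boldsymbol\Pi$ be optimal. For each state $i$, draw $T$ independent actions from $\boldsymbol\pi_i$, and let $\hat{\boldsymbol\Pi}$ consist of their empirical distributions. Fix a scenario $k$ and write $\boldsymbol P=\boldsymbol P_k^{\boldsymbol\Pi}$ and $\boldsymbol R=\sum_{t\ge0}\gamma^t\boldsymbol P^t$.

One can execute $\hat{\boldsymbol\Pi}$ by drawing a uniform index from $\{1,\dots,T\}$ in each step and playing the current state's sample with that index. The first $t$ indices are distinct with probability at least $1-\binom t2/T$. In that event no sample is used twice, so after averaging over the samples the first $t$ steps have the same law as under $\boldsymbol\Pi$. Therefore

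$$\mathbb E\sum_{t\ge0}\gamma^t(\boldsymbol P_k^{\hat{\boldsymbol\Pi}})^t\ \ge\ \boldsymbol R-\frac1T\sum_{t\ge0}\binom t2\gamma^t\boldsymbol P^t\ \ge\ \boldsymbol R-\frac1T\boldsymbol R^3,\tag{5}$$

where we used $\boldsymbol R^3=\sum_t\binom{t+2}2\gamma^t\boldsymbol P^t$.

For states $i,l$, let $f$ be the expectation of $\gamma^\tau$, where $\tau\in\{0,1,\dots,\infty\}$ is the hitting time of $l$ from $i$. Then $\boldsymbol R(i,l)=f\boldsymbol R(l,l)\le f/(1-\gamma)$, and $f\boldsymbol R(l,j)\le\boldsymbol R(i,j)$ for all $j$. Thus $\boldsymbol R(i,l)\boldsymbol R(l,j)\le\boldsymbol R(i,j)/(1-\gamma)$. Summing over $l$ gives $\boldsymbol R^2\le\frac N{1-\gamma}\boldsymbol R$, and hence $\boldsymbol R^3\le\frac{N^2}{(1-\gamma)^2}\boldsymbol R$.

Insert this in (5), multiply by $\boldsymbol w(k)\boldsymbol\alpha$ and $\boldsymbol r_k$, and sum over $k$. The expected gain of $\hat{\boldsymbol\Pi}$ satisfies the claimed bound, so some outcome does. The algorithm evaluates the at most $M^{NT}$ candidates for $T=\lceil N^2/((1-\gamma)^2\varepsilon)\rceil$. □

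### 4.3 Approximation for two states and an arbitrary discount factor

We use Theorem 1.1 of Feldman et al. (2012). It states that, for every constant $\eta>0$, it is NP-hard to find a halfspace that correctly labels a fraction $1/2+\eta$ of given labeled points in $\{0,1\}^n$, even if some conjunction of literals correctly labels a fraction $1-\eta$.

**Theorem 5** *Let $N=2$, let $\gamma$ be part of the input, and fix $\varepsilon\in(0,1/2)$. Ratio $1/2-\varepsilon$ is achievable in polynomial time. Ratio $1/2+\varepsilon$ is NP-hard, even for stopping models with deterministic transitions and equal weights.*

*Proof* We may take $\varepsilon$ rational. Put $p_k=\boldsymbol P_k^{\boldsymbol\Pi}(1,2)$ and $q_k=\boldsymbol P_k^{\boldsymbol\Pi}(2,1)$, which are linear in $\boldsymbol\pi_1$ and $\boldsymbol\pi_2$, respectively. The vector $\boldsymbol d_k=(1-\gamma)\boldsymbol\alpha(\boldsymbol I-\gamma\boldsymbol P_k^{\boldsymbol\Pi})^{-1}$ has the entries

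$$\boldsymbol d_k(1)=\frac{\boldsymbol\alpha(1)+\beta q_k}{1+\beta p_k+\beta q_k},\qquad \boldsymbol d_k(2)=\frac{\boldsymbol\alpha(2)+\beta p_k}{1+\beta p_k+\beta q_k}=1-\boldsymbol d_k(1).$$

Thus $G^{\boldsymbol\Pi}=H_1+H_2$ with $H_i=(1-\gamma)^{-1}\sum_k\boldsymbol w(k)\boldsymbol r_k(i)\boldsymbol d_k(i)\ge0$. The function $H_2$ is convex in $\boldsymbol\pi_2$ and concave in $\boldsymbol\pi_1$. It therefore has a maximizer with $\boldsymbol\pi_2$ concentrated on one action, and its maximization splits into $M$ concave maximizations over a simplex. The same holds for $H_1$ with the states exchanged. One of the two maxima is at least $G^*/2$.

Let $G_0$ be the best gain of the $M^2$ pure policies. If $G_0=0$, then $G^*=0$, since a state that can be reached at all can be reached in at most one step under a pure policy. Otherwise, solve the $2M$ concave problems to additive error $\varepsilon G_0$ by the ellipsoid method (Grötschel et al. 1988). This takes polynomial time, because values and gradients can be computed exactly and are bounded by $2^{\mathrm{poly}(|I|)}$. The best resulting policy has gain at least $G^*/2-\varepsilon G_0\ge(1/2-\varepsilon)G^*$.

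For the lower bound, fix a rational $0<\eta\le\varepsilon/3$ and take labeled points $\boldsymbol z_1,\dots,\boldsymbol z_K$ as in the theorem of Feldman et al. The actions are the $2n$ literals and the constant *true*. In scenario $k$, an action leads from state 1 to state 2 exactly when it is false at $\boldsymbol z_k$. Let $\boldsymbol r_k=(1,0)^T$ if $\boldsymbol z_k$ has a positive label and $\boldsymbol r_k=(0,1)^T$ otherwise. Use equal weights and $\beta=2n/\eta$.

Play uniformly the literals of the promised conjunction, or *true* if it is empty. Then $p_k=0$ if $\boldsymbol z_k$ satisfies the conjunction, and $\beta p_k\ge1/\eta$ otherwise. By (1), $(1-\gamma)G^*\ge(1-\eta)^2$. An algorithm with ratio $1/2+\varepsilon$ thus returns a policy with

$$(1-\gamma)G^{\boldsymbol\Pi}\ge(1/2+\varepsilon)(1-\eta)^2\ge1/2+\eta.$$

For this policy, the probability $p(\boldsymbol z)$ of playing an action that is false at $\boldsymbol z$ is affine in $\boldsymbol z$. Draw $\theta\ge0$ with $\Pr[\theta\ge t]=\varphi(\beta t)$ for $t\ge0$, and label $\boldsymbol z$ positive if $p(\boldsymbol z)\le\theta$. By (1), the expected fraction of correct labels is $(1-\gamma)G^{\boldsymbol\Pi}$. Every such labeling is obtained with a threshold in $\{-1,p(\boldsymbol z_1),\dots,p(\boldsymbol z_K)\}$. Trying these thresholds yields a halfspace that is correct on a fraction at least $1/2+\eta$. □

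### 4.4 Approximation for three states and an arbitrary discount factor

For any $N$, the best of the $K$ single-scenario optimal policies has ratio $1/K$, because rewards are non-negative. With three states, the exponent of this bound cannot be improved.

**Theorem 6** *Let $N=3$, let $\gamma$ be part of the input, and fix $\varepsilon\in(0,1)$. Ratio $K^{-1+\varepsilon}$ is NP-hard, even for deterministic transitions, equal weights and a common reward vector.*

*Proof* Take a graph with $K$ vertices and closed neighborhoods $\Gamma(v)$. Each vertex is both an action and a scenario. The process starts in state 1, states 2 and 3 are absorbing, and the reward vector is $(0,0,1)^T$. In scenario $v$, action $v$ leads from state 1 to state 3, the neighbors of $v$ lead to state 2, and all other actions stay in state 1. With equal weights, $\beta=K$ and $\boldsymbol x=\beta\boldsymbol\pi_1$,

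$$K(1-\gamma)G^{\boldsymbol\Pi}=\sum_v\frac{\boldsymbol x(v)}{1+\boldsymbol x(\Gamma(v))}.\tag{6}$$

The uniform distribution on an independent set $U$ makes (6) at least $|U|/2$.

Conversely, given $\boldsymbol x$, we use the greedy argument for the Caro–Wei bound. Repeatedly select a remaining vertex $v$ with smallest $\boldsymbol x(\Gamma(v))$ and delete the remaining vertices of $\Gamma(v)$. Neighborhoods always refer to the original graph. The terms of (6) deleted in one round sum to at most $\boldsymbol x(\Gamma(v))/(1+\boldsymbol x(\Gamma(v)))\le1$. The selected vertices therefore form an independent set whose size is at least (6).

Ratio $K^{-1+\varepsilon}$ would thus approximate maximum independent set within a factor $2K^{1-\varepsilon}$, which is at most $K^{1-\varepsilon/2}$ for large $K$. This is NP-hard (Zuckerman 2007). □

## 5 Example

The function (4) is itself a stopping model with two actions and ten scenarios. Each column of the following table describes one scenario.

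| $c_k$ | −4 | 96 | −324 | 256 | −24 | 256 | −324 | −24 | 96 | −4 |
|---|---|---|---|---|---|---|---|---|---|---|
| $72\boldsymbol P_k^1(1,2)$ | 11 | 12 | 13 | 14 | 13 | 14 | 15 | 15 | 16 | 17 |
| $72\boldsymbol P_k^2(1,2)$ | 30 | 35 | 40 | 45 | 42 | 48 | 54 | 56 | 63 | 72 |

The weights are $|c_k|/1408$. State 1 is rewarded if $c_k<0$, and state 2 otherwise. For $\gamma=72/73$ and $\boldsymbol\pi_1=(u,1-u)$, Lemma 1 gives

$$G^{\boldsymbol\Pi}=\frac{73}2-\frac{73}{1408}F(u,1-u).$$

By Lemma 2, $G^*=73/2$, and this value is attained only at $u=(\sqrt5-1)/2$. So the rational threshold $73/2$ is attainable, but no rational policy attains it. A bound on the precision of policies can therefore change the answer to the decision problem.

## 6 Conclusions

Randomization in a single state makes the weighted problem for concurrent MDPs ∃ℝ-complete. A bounded state space becomes useful in combination with a second restriction. Bounding the number of actions or scenarios permits exact decisions in polynomial time, and fixing the discount factor permits approximation to any fixed accuracy. Without such a restriction, and unless P = NP, the approximation threshold is $1/2$ for two states, and no constant ratio is achievable for three.

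**Future work** The exponent in Theorem 4 grows with $N$, $1/\varepsilon$ and $1/(1-\gamma)$, and we have not determined its optimal order. It would also be of interest to find the least number of terms in a reciprocal sum with the property of Lemma 2.

## Appendix A: Proof of Lemma 2

We need a differentiation rule, which is a special case of an identity of Bol (1949). Let $a$ and $b$ be affine functions of one variable, so that $\kappa=a'b-ab'$ is constant. Write $(m)_4=m(m-1)(m-2)(m-3)$. For an integer $m\ge0$, wherever $b\ne0$,

$$\big(a^mb^{3-m}\big)''''=(m)_4\,\kappa^4\,a^{m-4}\,b^{-m-1},\tag{7}$$

where the right side is read as 0 for $m\le3$.

This is immediate if $m\le3$ or if $b$ is constant. Otherwise write $a=\rho b+\sigma$ with constants $\rho,\sigma$, so that $\kappa=-\sigma b'$ and

$$a^mb^{3-m}=\sum_{j=0}^m\binom mj\rho^{m-j}\sigma^jb^{3-j}.$$

We have $(b^{3-j})''''=(j)_4(b')^4b^{-1-j}$, and $\binom mj(j)_4=(m)_4\binom{m-4}{j-4}$ for $j\ge4$. The fourth derivative of the sum is therefore $(m)_4\kappa^4b^{-5}(\rho+\sigma/b)^{m-4}$, which is (7).

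Now fix $u,v\ge0$. For real $s,t\in[5,9]$ put

$$\omega=v-u^2,\qquad l=l(s,t)=1+(s+t)u+st\,v,\qquad f(s,t)=\frac{(t-s)^4}{l(s,t)}.$$

Expanding both sides shows that

$$l(s,s)\,l(t,t)=l(s,t)^2+\omega\,(t-s)^2.\tag{8}$$

Apply (7) in the variable $s$ with $a=s-t$, $b=l$ and $m=4$. Here $\kappa=l(t,t)$. Together with (8), this gives

$$\partial_s^4f=\frac{24\,l(t,t)^4}{l^5}=\frac{24}{l(s,s)^4}\sum_{i=0}^4\binom4i\omega^i\,(t-s)^{2i}\,l^{3-2i}.$$

Apply (7) to each term in the variable $t$, with $a=t-s$, $b=l$ and $m=2i$. Now $\kappa=l(s,s)$. The terms with $i=0,1$ vanish, and $\binom4i(2i)_4$ equals $144$, $1440$ and $1680$ for $i=2,3,4$. Hence

$$\partial_t^4\partial_s^4f=\omega^2\cdot\frac{1152\,(3+30z+35z^2)}{l^5},\qquad z=\frac{\omega\,(t-s)^2}{l^2}.\tag{9}$$

Since $\omega\ge-u^2$ and $l>(s+t)u$, we have on $[5,9]^2$

$$z\ge-\Big(\frac{t-s}{t+s}\Big)^2\ge-\frac4{49}.$$

Thus $3+30z+35z^2\ge27/49$, and the factor multiplying $\omega^2$ in (9) is strictly positive.

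The $\lambda_s$ are the coefficients of a fourth difference. For every smooth function $h$ on $[5,9]$,

$$\sum_{s=5}^9\lambda_sh(s)=\int_{[0,1]^4}h''''(5+\theta_1+\dots+\theta_4)\,d\boldsymbol\theta .$$

As $f$ is symmetric and vanishes for $s=t$,

$$2F(u,v)=\sum_{s,t=5}^9\lambda_s\lambda_tf(s,t)=\int_{[0,1]^8}(\partial_t^4\partial_s^4f)(5+\theta_1+\dots+\theta_4,\ 5+\theta_5+\dots+\theta_8)\,d\boldsymbol\theta.$$

By (9), this is $\omega^2$ times a strictly positive number. □

## Appendix B: Proof of Theorem 1

Membership was shown in Sect. 3.1. For hardness we reduce from ETR-INV. An instance is a set of equations of the forms $X=1$, $X+Y=Z$ and $XY=1$. Deciding whether they have a solution with all variables in $[1/2,2]$ is ∃ℝ-complete (Abrahamsen et al. 2022).

**Step 1: A system with a free scale** We introduce non-negative unknowns $e,\hat e$ with the equation $\hat e=e^2$. For each variable $X$ we introduce non-negative unknowns $y_X,\hat y_X,s_X,s'_X$ with

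$$2y_X=e+s_X,\qquad y_X+s_X'=2e,\qquad \hat y_X=y_X^2.$$

The equations of the instance are translated as follows.

- $X=1$ becomes $y_X=e$.
- $X+Y=Z$ becomes $y_X+y_Y=y_Z$.
- $XY=1$ becomes $z=y_X+y_Y$, $\hat z=z^2$ and $\hat z=\hat y_X+\hat y_Y+2\hat e$, with new non-negative unknowns $z,\hat z$. Together these say that $y_Xy_Y=e^2$.

In a solution with $e=0$, all unknowns vanish. A solution with $e>0$ gives the solution $X=y_X/e$ of the ETR-INV instance. Conversely, a solution of that instance gives a solution of the new system for every $e>0$, by setting $y_X=eX$. The sum of all unknowns is then $a_1e+a_2e^2$ with constants $a_1,a_2>0$, so it takes every positive value.

**Step 2: A reciprocal sum** Rename the unknowns $y_1,\dots,y_n$. Let $\Phi(\boldsymbol y)$ be the sum of $E(a,b)$ over all linear equations $a=b$ of the system and of $F(y_i,y_j)$ over all equations $y_j=y_i^2$. By (3) and Lemma 2, $\Phi\ge0$ on $\mathbb R^n_{\ge0}$, and its zeros there are the solutions of the system. For every $\delta>0$ we therefore have

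$$\text{the instance is solvable}\iff\Phi(\boldsymbol y)=0\text{ for some }\boldsymbol y\ge\boldsymbol0\text{ with }\sum_iy_i=\delta.\tag{10}$$

Write $\Phi(\boldsymbol y)=\sum_jc_j\varphi(\ell_j(\boldsymbol y))$ with $\ell_j(\boldsymbol y)=\sum_in_{ji}y_i$. The $n_{ji}$ are integers between 0 and $L:=72$. The $c_j$ are integers, and $C=\sum_j|c_j|$ is at most linear in the size of the instance.

**Step 3: Deterministic transitions** We replace the integer coefficients $n_{ji}$ by sets of actions. For each $i\le n$ there are $L$ actions $(i,\tau)$, with $\tau\in\mathbb Z/L\mathbb Z$, and one more action $(i,*)$. Let $\delta=\beta/(n+L-1)$. For $\boldsymbol x\in\Delta_\beta$ define

$$y_i=\frac1L\sum_\tau\boldsymbol x(i,\tau),\qquad B_{i\tau}=\{(i,\tau),(i,*)\},\qquad D=\sum_{i,\tau}\big(\boldsymbol x(B_{i\tau})-\delta\big)^2.$$

The mean minimizes the sum of squared deviations. Comparing $y_i$ with the constant $\delta-\boldsymbol x(i,*)$ gives

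$$\sum_{i,\tau}\big(\boldsymbol x(i,\tau)-y_i\big)^2\le D.\tag{11}$$

Put

$$A_{j\tau}=\{(i,\tau+h):1\le i\le n,\ 0\le h<n_{ji}\},\qquad \tilde\Phi(\boldsymbol x)=\frac1L\sum_{j,\tau}c_j\,\varphi(\boldsymbol x(A_{j\tau})).$$

The difference $\boldsymbol x(A_{j\tau})-\ell_j(\boldsymbol y)$ is the sum of $\boldsymbol x(i,\sigma)-y_i$ over $(i,\sigma)\in A_{j\tau}$. Its average over $\tau$ is zero. By (11) and the Cauchy–Schwarz inequality, its square is at most $nLD$. Expand $\varphi$ around $\ell_j(\boldsymbol y)$. The linear terms cancel in the average over $\tau$, and $|\varphi''|\le2$ on $[0,\infty)$, so

$$|\tilde\Phi(\boldsymbol x)-\Phi(\boldsymbol y)|\le CnLD.\tag{12}$$

To dominate this error, define

$$Q_{i\tau}(\boldsymbol x)=(1+\delta)^2\varphi(\boldsymbol x(B_{i\tau}))+(1+\beta-\delta)^2\varphi(\boldsymbol x(\mathcal A\setminus B_{i\tau}))-(2+\beta).$$

Let $\xi=\boldsymbol x(B_{i\tau})\in[0,\beta]$, so that $\boldsymbol x(\mathcal A\setminus B_{i\tau})=\beta-\xi$. Substituting $1+\delta=(1+\xi)-(\xi-\delta)$ and $1+\beta-\delta=(1+\beta-\xi)+(\xi-\delta)$ yields

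$$Q_{i\tau}(\boldsymbol x)=(\xi-\delta)^2\big(\varphi(\xi)+\varphi(\beta-\xi)\big)\ge\frac{(\xi-\delta)^2}{1+\beta}.\tag{13}$$

The function

$$\Psi=\tilde\Phi+(1+\beta)(CnL+1)\sum_{i,\tau}Q_{i\tau}$$

is a reciprocal sum whose forms have coefficients in $\{0,1\}$. By (12) and (13), $\Psi(\boldsymbol x)\ge\Phi(\boldsymbol y)+D\ge0$ on $\Delta_\beta$, and $\Psi(\boldsymbol x)=\Phi(\boldsymbol y)$ if $D=0$. Hence $\Psi(\boldsymbol x)=0$ if and only if $D=0$ and $\Phi(\boldsymbol y)=0$.

If $D=0$, then $\boldsymbol x(i,\tau)=y_i$ and $\boldsymbol x(i,*)=\delta-y_i$. Summing all coordinates gives $\beta=n\delta+(L-1)\sum_iy_i$, that is, $\sum_iy_i=\delta$. Conversely, for every $\boldsymbol y\ge\boldsymbol0$ with sum $\delta$, these formulas define a point of $\Delta_\beta$ with $D=0$.

By (10), $\Psi$ has a zero in $\Delta_\beta$ exactly when the ETR-INV instance is solvable. Lemma 1 now gives a stopping model with deterministic transitions and a number $g$ such that $G^*\ge g$ exactly when the instance is solvable.

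**Step 4: Equal weights** Let $b$ be the denominator of the fixed rational number $\beta$. After multiplication by $Lb^3(n+L-1)^2$, the coefficients of the terms of $\Psi$ are integers of polynomially bounded absolute value. Replace each term $c\,\varphi(\cdot)$ by $|c|$ terms with coefficient $\operatorname{sign}(c)$. Lemma 1 then produces polynomially many scenarios of equal weight. This proves the statement for two states.

**Step 5: Common rewards** Add an absorbing state 3 and use the reward vector $(1,0,2)^T$ in all scenarios. Scenarios that had the reward $(1,0)^T$ keep their transitions and their gain. In the other scenarios, redirect the transitions from state 1 to state 2 into state 3. The right side of (1) then changes from $1-\varphi$ to $\varphi+2(1-\varphi)=(1-\varphi)+1$. Thus $G^{\boldsymbol\Pi}$ changes by a known constant, which we add to $g$. □

## Appendix C: Proof of Theorem 2

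Under ETH there is $\eta>0$ such that Subset Sum with $n$ positive integers of $O(n)$ bits cannot be solved in time $O(2^{\eta n})$. This follows from the sparsification lemma (Impagliazzo et al. 2001) and the textbook reduction from 3-SAT.

As in the lower bound of Pătraşcu and Williams (2010) for $d$-SUM, we split the instance into groups. Divide the numbers into $h$ groups of size at most $\lceil n/h\rceil$. List the subset sums of group $i$, divide them by the target, and discard values above 1. This gives a set $Z_i\subseteq[0,1]$ that contains 0. The question is whether there are $z_i\in Z_i$ with $\sum_iz_i=1$.

**Few actions** For $i=1,\dots,h$ let

$$f_i(\xi)=\frac{\prod_{z\in Z_i}(\xi-\beta z)^2}{\prod_{j=1}^{2|Z_i|}(1+\xi/j)}.$$

The numerator and denominator have equal degree, and the poles are simple. Partial fractions therefore express $f_i$ as a constant plus a rational combination of the functions $\varphi(\xi/j)$, in time polynomial in $n$ and $|Z_i|$.

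The reciprocal sum $\sum_if_i(\boldsymbol x(i))$ in $h$ variables is non-negative on $\Delta_\beta$. It vanishes exactly when $\boldsymbol x(i)\in\beta Z_i$ for all $i$. Since the coordinates sum to $\beta$, a zero exists exactly for yes-instances. Lemma 1 gives an equivalent stopping model with $M=h$.

For $h=n$ this reduction is polynomial, and yes-instances have the rational witness $\boldsymbol\pi_1(i)=z_i$. This proves the remark after Theorem 2.

**Few scenarios** Use one action $(i,z)$ for each $i\le h$ and $z\in Z_i$. Put $\mu=\beta/h$, $\rho=1/(89(1+\beta))$ and

$$a_i=\sum_z\boldsymbol x(i,z),\qquad u_i=\sum_zz\,\boldsymbol x(i,z),\qquad v_i=\sum_zz^2\,\boldsymbol x(i,z).$$

Consider the non-negative reciprocal sum

$$\sum_{i=1}^h\Big(E(\rho a_i,\rho a_1)+F(\rho u_i,\rho^2\mu v_i)\Big)+E\Big(\rho\sum_iu_i,\ \rho a_1\Big).$$

It has $13h+3$ terms, and the coefficients of its forms are at most $17\rho+72\rho^2\mu\le1$. It vanishes at $\boldsymbol x\in\Delta_\beta$ exactly when $a_i=\mu$ and $\mu v_i=u_i^2$ for all $i$, and $\sum_iu_i=\mu$.

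The first two conditions say that $\boldsymbol x(i,\cdot)/\mu$ is a distribution on $Z_i$ with variance zero, so it is concentrated on one value $z_i$. The last condition says that $\sum_iz_i=1$. Lemma 1 gives an equivalent stopping model with $K=13h+3$.

**Running time** For fixed $h$ and $\gamma$, both constructions take time $O(2^{bn/h})$ with an absolute constant $b$. Choose $h=\lfloor(m-3)/13\rfloor$. For large $m$ we have $h\ge m/14$ and $b/h\le\eta$. With $c=\eta/(14b)$, an algorithm with running time $O(|I|^{cm})$ for either class would solve Subset Sum in time $O(2^{\eta n})$, a contradiction. □
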